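# A Nested Halpern Method with Dimension-Free Evaluation Complexity for Bounded Sums of Pseudomonotone Mappings and Relaxed Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the pseudomonotone split variational inequality problem (SVIP) usually assume that a solution exists. We drop this assumption and study a relaxed problem, which is equivalent to the SVIP whenever the latter is solvable. Its mapping is a sum of pseudomonotone mappings and need not be pseudomonotone. More generally, we consider variational inequalities on closed convex sets of diameter at most $D$ in Hilbert spaces, for $L$-Lipschitz sums of quasimonotone mappings whose supremum norms add up to at most $M$. For fixed and known $D,L,M$, we prove that residual $\varepsilon$ can be reached with $\exp(\varepsilon^{-2+o(1)})$ evaluations, independently of the dimension and of the number of summands. The exponent $2$ is optimal, even for relaxed SVIPs and randomized methods, when the number of mappings may grow like $\varepsilon^{-2}$. Only evaluations are counted, and the auxiliary computations are not claimed to be efficient. The main tool is a Gaussian kernel inequality for quasimonotone mappings which, unlike quasimonotonicity, is preserved by addition.

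**Keywords** Split variational inequality problem · Inconsistent problem · Sum of pseudomonotone mappings · Halpern method · Evaluation complexity

**Mathematics Subject Classification (2020)** 47J20 · 65K15 · 90C60

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_0,\dots,\mathcal H_m$, bounded linear operators $A_i:\mathcal H_0\to\mathcal H_i$, and nonempty closed convex sets $C\subset\mathcal H_0$ and $Q_i\subset\mathcal H_i$, $i=1,\dots,m$. For a mapping $F$ on $C$, the variational inequality problem $\mathrm{VIP}(C,F)$ asks for a point of
$$\mathrm{Sol}(C,F)=\{x^*\in C:\langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in C\}.$$
Given $F_0:C\to\mathcal H_0$ and $F_i:Q_i\to\mathcal H_i$, the split variational inequality problem (SVIP) with $m$ outputs is
$$\text{Find }x^*\in\mathrm{Sol}(C,F_0)\text{ such that }A_ix^*\in\mathrm{Sol}(Q_i,F_i),\quad i=1,\dots,m.\tag{1}$$
We denote its solution set by $\Omega$. If all the mappings vanish, (1) is the split feasibility problem (SFP) with multiple output sets [21].

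The SVIP and a multiple-set version are due to Censor, Gibali and Reich [7], who obtained weak convergence for inverse strongly monotone mappings. For $m=1$ and Lipschitz continuous pseudomonotone mappings, Huy, Hien and Anh [16] proposed the scheme
$$\begin{cases}y^n=x^n+\delta_nA_1^*\big(S_n^1(A_1x^n)-A_1x^n\big),\\ x^{n+1}=\alpha_nx^0+(1-\alpha_n)S_n^0(y^n),\end{cases}$$
where $S_n^0$ and $S_n^1$ are subgradient extragradient steps for the two variational inequalities. Under a weak continuity condition they proved strong convergence to $P_\Omega(x^0)$. Later work, such as [19], treats non-Lipschitz mappings and unknown operator norms.

These theorems require $\Omega\ne\emptyset$, which is a fragile hypothesis. For example, if each variational inequality has a unique solution, then the operators $A_i$ must match these solutions exactly. For the SFP, inconsistency is handled by least squares [3]; see [4] for recent work on inconsistent feasibility problems. To formulate the analogue for (1), fix $\kappa>0$ and put
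$$K=C\times Q_1\times\dots\times Q_m,\qquad w=(x,y_1,\dots,y_m),\qquad \mathbf Aw=(A_ix-y_i)_{i=1}^m.$$
The *relaxed SVIP* is $\mathrm{VIP}(K,G)$, where
$$G(w)=\big(F_0(x),F_1(y_1),\dots,F_m(y_m)\big)+\kappa\mathbf A^*\mathbf Aw.\tag{2}$$
For pseudomonotone mappings, it is equivalent to (1) whenever $\Omega\neq\emptyset$. For the SFP, it is the least squares problem (Lemma 2).

The mapping (2) is a sum of $m+2$ pseudomonotone mappings, namely its $m+1$ blocks and the coupling term. Pseudomonotonicity is not preserved by addition, so it is not clear whether this structure is of any use. To make the question quantitative, call $w\in K$ an *$\varepsilon$-solution* if
$$\operatorname{dist}\big(0,G(w)+N_K(w)\big)\le\varepsilon,$$
where $N_K$ is the normal cone.

Two extremes are understood. If there is a Minty solution, that is, a point $w^*\in K$ with $\langle G(w),w-w^*\rangle\ge0$ on $K$, then the extragradient method needs $O(\varepsilon^{-2})$ evaluations of a Lipschitz mapping in any dimension [9]; see also [1, 11]. This covers (2) when $\Omega\ne\emptyset$. For general Lipschitz mappings, the number of evaluations is exponential in the dimension even at fixed accuracy [15, 22]. In infinite dimensions, $\varepsilon$-solutions may fail to exist even on a ball [18].

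We show that sums of pseudomonotone mappings escape this dependence on the dimension, however many summands they have. Let $K$ have diameter at most $D$. Let $G$ be an $L$-Lipschitz sum of quasimonotone mappings whose supremum norms add up to at most $M$. For $0<\varepsilon\le M$, Theorem 1 gives a deterministic method which finds an $\varepsilon$-solution with at most
$$\exp\Big(\frac{M^2}{\varepsilon^2}\,\Lambda^{o(1)}\Big),\qquad \Lambda\asymp\frac{M+LD}{\varepsilon},$$
evaluations of $G$. The method uses $D,L,M$, but not the decomposition of $G$. It requires neither a Minty solution nor weak continuity. We know of no published dimension-free bound for this class.

Theorem 2 shows that $\exp(cM^2/\varepsilon^2)$ evaluations are necessary for small $\varepsilon$, already for relaxed SVIPs. The output mappings in the hard examples are positive scalar functions times fixed vectors, like the test mapping $(\sin\|x\|+2)a^0$ of [16].

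Two restrictions should be kept in mind. First, we count evaluations only. The method solves auxiliary fixed point problems for known mappings, and we do not bound the cost of doing so. Second, the lower bound uses about $M^2/\varepsilon^2$ outputs, so we make no optimality claim for fixed $m$.

The proof has two main ingredients. One is a kernel inequality (Lemma 3). The other is a nested Halpern scheme in which the anchor point of [13] is replaced by a continuous mapping with low-dimensional range. Several other ideas are borrowed:

- The weights are updated by regret matching [14], in the truncated form of [24] and with confidence factors as in [2].
- Continuous forecasts are combined with a fixed point theorem, as in [17].
- Anchors are compressed by the construction of [8], and their covering numbers are estimated by a variant of Maurey's sampling argument [20].
- The passage from small to large radii is reminiscent of ball oracle methods [6].

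Section 2 contains the auxiliary results. In Section 3 we state the algorithm and prove the upper bound. Section 4 gives the worst-case example, and Section 5 concludes.

## 2 Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $P_K$ is the metric projection onto $K$. For $x\in K$,
$$N_K(x)=\{v:\langle v,y-x\rangle\le0\ \ \forall y\in K\}.$$
We write $b_+=\max\{b,0\}$, and $[v]_R$ for the projection of $v$ onto the closed ball of radius $R$ about the origin.

A *method* knows $K$ and the stated numerical parameters. It evaluates $G$ at points of $K$. Each evaluation point, and the output, may depend in any way on the values obtained earlier. A randomized method may also use a random seed.

**Definition 1** A mapping $F:K\to\mathcal H$ is called

(i) *pseudomonotone* if, for all $x,y\in K$, $\ \langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

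(ii) *quasimonotone* if, for all $x,y\in K$, $\ \langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

Monotone mappings are pseudomonotone, and pseudomonotone mappings are quasimonotone. We use the following classical facts.

**Lemma 1**

(i) ([23]) *For every Hilbert space $\mathcal X$ there is a mapping $\phi$ from $\mathcal X$ into a Hilbert space such that $\langle\phi(x),\phi(y)\rangle=\exp(-\|x-y\|^2/2)$.*

(ii) (Johnson–Lindenstrauss, see [10]) *If $X\subset\mathcal H$ has at most $N$ points, $N\ge2$, and $n=\lceil48\ln N\rceil$, then some $\Phi:X\to\mathbb R^n$ satisfies $\frac12\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le\|x-y\|$ on $X$.*

(iii) (Kirszbraun–Valentine, see [12]) *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

(iv) (Schauder, see [12]) *A continuous self-mapping of a nonempty closed convex subset of a Hilbert space has a fixed point if its range is relatively compact.*

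The next lemma justifies the relaxation (2).

**Lemma 2** *Let $F_0,\dots,F_m$ be pseudomonotone. If $\Omega\ne\emptyset$, then the solutions of the relaxed SVIP are exactly the points $(x,A_1x,\dots,A_mx)$ with $x\in\Omega$. If all $F_i$ vanish, its solutions are the minimizers of $\sum_i\|A_ix-y_i\|^2$ on $K$.*

*Proof* At a point with $\mathbf Aw=0$, the relaxed inequality splits into the $m+1$ inequalities of (1). So it suffices to show that $\mathbf Aw=0$ for every solution $w$. Take $x^*\in\Omega$ and $w^*=(x^*,A_1x^*,\dots,A_mx^*)$. Pseudomonotonicity of each block and $\mathbf Aw^*=0$ give
$$0\ge\langle G(w),w-w^*\rangle\ge\kappa\|\mathbf Aw\|^2.$$
For the last assertion, note that $G$ is then the gradient of the convex function $\frac\kappa2\|\mathbf Aw\|^2$. □

We now prove the inequality that replaces monotonicity.

**Lemma 3** *Let $G$ be a finite sum of quasimonotone mappings $G_i:K\to\mathcal H$ with $\sum_i\sup_K\|G_i\|\le M$. Let $x^1,\dots,x^T\in K$, let $l^1,\dots,l^T$ be points of any Hilbert space, and let $\sigma>0$. Put*
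$$k_{st}=\exp\Big(-\frac{\|x^s-x^t\|^2+\|l^s-l^t\|^2}{2\sigma^2}\Big).$$
*Then*
$$\sum_{s,t}k_{st}\langle G(x^t),x^s-x^t\rangle_+\le2M\sigma\sum_{s,t}k_{st}.\tag{3}$$

*Proof* The left-hand side is subadditive and positively homogeneous in $G$. We may therefore assume that $G$ is quasimonotone, $\|G\|\le1$ and $M=1$. Put
$$X_t=(x^t,l^t)/\sigma,\qquad g_t=(G(x^t),0),\qquad b_{ts}=\langle g_t,X_s-X_t\rangle.$$
Quasimonotonicity says that $\min\{b_{ts},b_{st}\}\le0$. Hence
$$e^{b_{ts}+b_{st}}\le e^{b_{ts}}+e^{b_{st}}.\tag{4}$$
With $\phi$ from Lemma 1(i), define
$$V=\sum_t\phi(X_t),\qquad V'=\sum_te^{\|g_t\|^2/2}\phi(X_t+g_t).$$
Expanding the squares in the exponents, we obtain
$$\|V\|^2=\sum_{s,t}k_{st}=:Z,\qquad\langle V',V\rangle=\sum_{s,t}k_{st}e^{b_{ts}}=:U,$$
$$\|V'\|^2=\sum_{s,t}k_{st}e^{b_{ts}+b_{st}+\langle g_s,g_t\rangle}\le2eU,$$
where the last inequality uses (4). The Cauchy–Schwarz inequality gives $U^2\le2eUZ$, so $U\le2eZ$. Since $b_+\le e^{b-1}$ for all real $b$, we get $\sum_{s,t}k_{st}(b_{ts})_+\le2Z$, which is (3). □

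In the rest of this section, $\operatorname{diam}K\le1$.

**Definition 2** Let $n\ge0$ be real. An *anchor of dimension $n$* is a continuous mapping $z:K\to K$ with the following property: for every $\eta\in(0,1]$, the set $K$ can be partitioned into at most $(9/\eta)^n$ cells whose images under $z$ have diameter at most $\eta$.

Constant mappings are anchors of dimension $0$. An anchor of dimension $n$ is also an anchor of every larger dimension. The following lemma adapts a construction from [8].

**Lemma 4** *Let $h:K\to K$ be continuous. Suppose that $h(K)$ is covered by at most $N$ closed balls of radius $\tau$ with centers in $K$, where $N\ge2$. Then there is an anchor $z$ of dimension $\lceil48\ln N\rceil$ with $\sup_K\|z-h\|\le3\tau$.*

*Proof* Apply Lemma 1(ii) to the set $X$ of centers. By Lemma 1(iii), extend $\Phi$ to a nonexpansive mapping on $\mathcal H$, and extend $(\Phi|_X)^{-1}$ to a $2$-Lipschitz mapping $\Psi:\mathbb R^n\to\mathcal H$. Put $z=P_K\circ\Psi\circ\Phi\circ h$.

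If $a\in X$ and $\|h(x)-a\|\le\tau$, then $\|z(x)-a\|\le2\tau$. Thus $\|z(x)-h(x)\|\le3\tau$.

The set $\Phi(K)$ lies in a ball of radius $1$ in $\mathbb R^n$. It is therefore covered by at most $(1+8/\eta)^n\le(9/\eta)^n$ balls of radius $\eta/4$. Their images under $P_K\circ\Psi$ have diameter at most $\eta$. □

**Lemma 5** *Let $\rho,\omega\in(0,1]$. Suppose that $G:K\to\mathcal H$ satisfies $\|G\|\le1$, and that $\|G(x)-G(y)\|\le\omega$ whenever $\|x-y\|\le3\rho$. Given an anchor $z$ of dimension $n$, at most $(9/\rho)^n+1$ evaluations of $G$ suffice to determine $x\in K$ and $f\in G(x)+N_K(x)$ with*
$$\|f\|\le2,\qquad\|x-z(x)\|\le\rho,\qquad\langle f,z(x)-x\rangle\ge\rho(\|f\|-3\omega).$$

*Proof* Choose a $\rho$-net $Y\subset z(K)$ of $z(K)$ with at most $(9/\rho)^n$ points, and evaluate $G$ on $Y$. The mapping
$$\widetilde G(x)=\frac{\sum_{a\in Y}(2\rho-\|z(x)-a\|)_+\,G(a)}{\sum_{a\in Y}(2\rho-\|z(x)-a\|)_+}$$
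is now known. It is continuous, and $\|\widetilde G\|\le1$. With $I=[0,\rho/\omega]$, consider the self-mapping
$$(x,t)\mapsto\Big(P_K\big(z(x)-t\widetilde G(x)\big),\ P_I\big(t+\rho-\|x-z(x)\|\big)\Big)$$
of $K\times I$. It is continuous. Its range is relatively compact, because $z(K)$ and $\widetilde G(K)$ are totally bounded. Let $(x,t)$ be a fixed point.

If $t=0$, then $x=z(x)$ and $t=P_I(\rho)>0$, a contradiction. So $t>0$, and
$$g:=\frac{z(x)-x}{t}\in\widetilde G(x)+N_K(x).$$
Since $z(x)\in K$ and $P_K$ is nonexpansive, $\|g\|\le1$.

If $t<\rho/\omega$, then $\|x-z(x)\|=\rho$. If $t=\rho/\omega$, then $\|x-z(x)\|\le\rho$ and $\|g\|\le\omega$. In both cases,
$$\langle g,z(x)-x\rangle\ge\rho(\|g\|-\omega).$$
Evaluate $G(x)$ and put $f=g+G(x)-\widetilde G(x)$. Every $a\in Y$ with positive weight at $x$ satisfies $\|x-a\|\le3\rho$. Hence $\|f-g\|\le\omega$, and the assertions follow. □

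## 3 The Algorithm and Complexity Analysis

We study $\mathrm{VIP}(K,G)$ under the following assumptions, where $D,M,\delta>0$ and $0<\varepsilon\le M$ are known.

- $(A_1)$ $\operatorname{diam}K\le D$.
- $(A_2)$ $G$ is a finite sum of quasimonotone mappings $G_i:K\to\mathcal H$ with $\sum_i\sup_K\|G_i\|\le M$.
- $(A_3)$ $\|G(x)-G(y)\|\le\varepsilon/24$ whenever $x,y\in K$ and $\|x-y\|\le\delta$.

**Remark 1** If $G$ is $L$-Lipschitz, then $(A_3)$ holds with $\delta=\varepsilon/(24L)$. No continuity is required of the individual summands.

Put
$$\Lambda=\max\{M/\varepsilon,\ 12D/\delta,\ \Lambda_0\},$$
where $\Lambda_0$ is a sufficiently large absolute constant. After rescaling the variable and the mapping, we assume in the algorithm and its analysis that $D=M=1$. Define
$$J=\Big\lceil\sqrt{\ln\Lambda/\ln\ln\Lambda}\,\Big\rceil,\qquad q=\Lambda^{1/J},\qquad r_j=4q^{j-J}\quad(0\le j\le J),$$
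$$\theta=\frac1{4J},\qquad\beta=\frac{\varepsilon}{72J},\qquad\alpha=\frac{1+\theta}{q},\qquad p=\frac{4q^2}{\beta^2},\qquad\ell=\Big\lceil\frac{288q^2}{\theta^2}\Big\rceil,$$
$$a_j=1-2j\theta,\qquad b_j=\frac\varepsilon8+9j\beta.$$
We take $\Lambda_0$ large enough that $q\ge4$. Starting from $n_J=0$, define for $j=J,\dots,1$
$$\sigma_j=\beta r_{j-1},\qquad\eta_j=\frac{\sigma_j^2}{3(n_j+p)},\qquad\nu_j=n_j\ln\frac9{\eta_j^2},$$
$$T_j=\big\lceil e^{2(p+3+\nu_j)}\big\rceil,\qquad n_{j-1}=48\nu_j+200\ell p.\tag{5}$$

**Algorithm 1**

**Step 0.** Choose $x^0\in K$ and return $\mathrm{Level}(J,z)$ for the constant anchor $z\equiv x^0$. The procedure $\mathrm{Level}(j,z)$ takes an anchor $z$ of dimension $n_j$ and consists of Steps 1–5.

**Step 1.** If $j=0$, return the pair $(x,f)$ of Lemma 5 with $\rho=r_0$ and $\omega=\varepsilon/24$. Otherwise set $t:=1$ and define, for $x,x'\in K$,
$$u(x)=[x-z(x)]_{r_j},\qquad k(x,x')=\exp\Big(-\frac{\|u(x)-u(x')\|^2}{\sigma_j^2}-\frac{\|z(x)-z(x')\|^2}{\eta_j^2}\Big).$$

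**Step 2.** Given the points $x^s$ and weights $W_s^t\ge0$ for $s<t$, define
$$d_s(x)=[x^s-z(x)]_{r_j},\qquad v_t(x)=\frac{\sum_{s<t}W_s^tk(x,x^s)\,d_s(x)}{\sum_{s<t}W_s^tk(x,x^s)}.$$
If no weight is positive, put $v_t=0$. Form the Halpern combination
$$h_t(x)=\alpha z(x)+(1-\alpha)\big(z(x)+v_t(x)\big).$$

**Step 3.** Choose an anchor $\tilde z_t$ of dimension $n_{j-1}$ with $\sup_K\|\tilde z_t-h_t\|\le\theta r_{j-1}$. Compute
$$(x^t,f^t)=\mathrm{Level}(j-1,\tilde z_t).$$

**Step 4.** Set $W_t^{t+1}=0$. For $s<t$, compute
$$\gamma_{st}=k(x^t,x^s)\big\langle f^t,v_t(x^t)-d_s(x^t)\big\rangle,\qquad W_s^{t+1}=(W_s^t+\gamma_{st})_+.$$

**Step 5.** If $t<T_j$, increase $t$ by one and return to Step 2. Otherwise return, among the $T_j$ pairs computed, one that maximizes $\langle f^t,z(x^t)-x^t\rangle-r_ja_j\|f^t\|$.

The mapping $G$ is evaluated only at level $0$. Our main result is the following.

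**Theorem 1** *Under $(A_1)$–$(A_3)$, Algorithm 1 is well defined and returns $x\in K$ and $f\in G(x)+N_K(x)$ with $\|f\|\le\varepsilon$. The number of evaluations of $G$ is at most*
$$\exp\Big(\frac{M^2}{\varepsilon^2}\exp\big(c_0\sqrt{\ln\Lambda\,\ln\ln\Lambda}\,\big)\Big),$$
*where $c_0$ is an absolute constant.*

*Proof* We show by induction on $j$ that $\mathrm{Level}(j,z)$ is well defined and returns $x\in K$ and $f\in G(x)+N_K(x)$ with
$$\|f\|\le2,\qquad\|x-z(x)\|\le r_j,\qquad\langle f,z(x)-x\rangle\ge r_j\big(a_j\|f\|-b_j\big).\tag{6}$$
For $j=0$ this is Lemma 5, since $3r_0=12/\Lambda\le\delta$.

Let $j\ge1$ and assume the claim for $j-1$. Write $R=r_j$ and $r=r_{j-1}$, and drop the index $j$ from $\sigma_j,\eta_j,\nu_j,T_j$. The definitions give
$$r\le1,\qquad\eta\le\sigma\le\frac{\theta r}{18}\le1,\qquad p=\frac{4R^2}{\sigma^2}\ge64,\qquad\alpha R=(1+\theta)r,\qquad\alpha\le\frac12.\tag{7}$$
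Fix a partition of $K$ into at most $e^\nu$ cells whose images under $z$ have diameter at most $\eta^2$. The induction is completed in Steps 1–4 below.

**Step 1** *The anchor $\tilde z_t$ exists.*

The point $z(x)+d_s(x)$ lies on the segment from $z(x)$ to $x^s$. Hence $h_t$ is a continuous self-mapping of $K$. If no weight is positive, then $h_t=z$, and we take $\tilde z_t=z$ because $n_j\le n_{j-1}$.

Otherwise write $v_t(x)=\sum_{s<t}\pi_s(x)d_s(x)$, where $\pi(x)$ is the probability vector proportional to $(W_s^tk(x,x^s))_{s<t}$. Fix a cell $P$ and a point $\bar x\in P$.

The first term in the exponent of $k(x,x^s)$ always lies in $[-p,0]$. As $x$ ranges over $P$, the second term varies by at most $2$, because $\operatorname{diam}K\le1$. Consequently,
$$\pi_s(x)\le e^{2p+4}\pi_s(\bar x)\qquad\forall x\in P,\ s<t.\tag{8}$$
Put $\mu(x)=\sum_s\pi_s(x)d_s(\bar x)$. Then $\|v_t(x)-\mu(x)\|\le\eta^2$ on $P$, so
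$$\|h_t(x)-h_t(x')\|\le3\eta^2+\|\mu(x)-\mu(x')\|\qquad\forall x,x'\in P.\tag{9}$$

Let $\tau=\theta r/12$, so that $\ell\ge2R^2/\tau^2$. For $x\in P$, let $E_x$ be the set of index sequences $(s_1,\dots,s_\ell)$ satisfying
$$\Big\|\frac1\ell\sum_{i=1}^\ell d_{s_i}(\bar x)-\mu(x)\Big\|\le\tau.$$
If the indices are drawn independently from $\pi(x)$, then Chebyshev's inequality shows that $E_x$ has probability at least $1-R^2/(\ell\tau^2)\ge\frac12$. By (8), it has probability at least $\frac12e^{-\ell(2p+4)}$ when they are drawn independently from $\pi(\bar x)$.

The sets $E_x$ and $E_{x'}$ are disjoint if $\|\mu(x)-\mu(x')\|>2\tau$. Thus $\mu(P)$ contains a $2\tau$-net with at most $2e^{\ell(2p+4)}$ points. By (9), the set $h_t(K)$ is covered by at most $2e^{\nu+\ell(2p+4)}$ balls of radius $2\tau+3\eta^2$ with centers in $K$.

By (7) and (5),
$$3(2\tau+3\eta^2)\le\theta r,\qquad\big\lceil48\big(\ln2+\nu+\ell(2p+4)\big)\big\rceil\le n_{j-1}.$$
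Lemma 4 now provides $\tilde z_t$.

**Step 2** *The iterates stay near the anchor, and the kernel has large total mass.*

Put $z^t=z(x^t)$. The induction hypothesis and the choice of $\tilde z_t$ give $\|f^t\|\le2$, $\ \|x^t-h_t(x^t)\|\le(1+\theta)r$, and
$$\langle f^t,h_t(x^t)-x^t\rangle\ge r\big((a_{j-1}-\theta)\|f^t\|-b_{j-1}\big).\tag{10}$$
Since $\|v_t\|\le R$, it follows from (7) that
$$\|x^t-z^t\|\le(1+\theta)r+(1-\alpha)R=R.\tag{11}$$
In particular, $u(x^t)=x^t-z^t$.

Write $k_{st}=k(x^s,x^t)$, $\ S=\sum_{s<t}k_{st}$ and $B=p+3+\nu$. Since $T\ge2e^\nu$, the number of pairs $s<t$ with $x^s,x^t$ in a common cell is at least
$$\tfrac12(T^2e^{-\nu}-T)\ge\tfrac14T^2e^{-\nu}.$$
Each such pair has $k_{st}\ge e^{-p-1}$. As $T\ge e^{2B}$, we obtain
$$S\ge T^2e^{-B}\ge Te^B\ge4pT.\tag{12}$$

Let $\mathbb E$ denote the average over pairs $s<t$ with weights $k_{st}/S$. Since $k_{st}\exp(\|z^s-z^t\|^2/\eta^2)\le1$, Jensen's inequality and (12) yield
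$$\exp\big(\mathbb E\|z^s-z^t\|^2/\eta^2\big)\le T^2/S\le e^B.$$
Moreover, $\ln(9/\eta^2)\le3/\eta$, so
$$\eta^2B\le\eta(p+3+3n_j)\le3\eta(n_j+p)=\sigma^2.$$
Therefore
$$\mathbb E\|z^s-z^t\|\le\sigma.\tag{13}$$

**Step 3** *We have*
$$\mathbb E\langle f^t,z^t+v_t(x^t)-x^t\rangle\le9\sigma.\tag{14}$$

Decompose
$$z^t+v_t(x^t)-x^t=\big(v_t(x^t)-d_s(x^t)\big)+\big(z^t+d_s(x^t)-x^s\big)+\big(x^s-x^t\big).$$
We estimate the contributions of the three terms in turn.

By the definition of $v_t$, we have $\sum_{s<t}W_s^t\gamma_{st}=0$. Hence
$$\sum_{s\le t}(W_s^{t+1})^2\le\sum_{s<t}(W_s^t)^2+\sum_{s<t}\gamma_{st}^2.$$
Since $|\gamma_{st}|\le4Rk_{st}$ and $k_{st}\le1$, summation gives $\sum_s(W_s^{T+1})^2\le16R^2S$. The update rule also implies $\sum_{t>s}\gamma_{st}\le W_s^{T+1}$. By the Cauchy–Schwarz inequality, (12) and (7),
$$\mathbb E\langle f^t,v_t(x^t)-d_s(x^t)\rangle=\frac1S\sum_{s<t}\gamma_{st}\le4R\sqrt{T/S}\le\sigma.\tag{15}$$

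Next, (11) gives
$$\|z^t+d_s(x^t)-x^s\|=(\|x^s-z^t\|-R)_+\le\|z^s-z^t\|.$$
Together with (13) and $\|f^t\|\le2$, this yields
$$\mathbb E\langle f^t,z^t+d_s(x^t)-x^s\rangle\le2\sigma.\tag{16}$$

Finally, put
$$l^t=\Big(u(x^t)-z^t,\ \sqrt{2(\sigma^2/\eta^2-1)}\;z^t\Big)\in\mathcal H\times\mathcal H.$$
Since $x^t=u(x^t)+z^t$, the parallelogram law shows that $k_{st}$ has exactly the form required in Lemma 3. Also $\langle f^t,x^s-x^t\rangle\le\langle G(x^t),x^s-x^t\rangle$, because $f^t-G(x^t)\in N_K(x^t)$. Lemma 3 and (12) therefore give
$$\mathbb E\langle f^t,x^s-x^t\rangle\le2\sigma\,\frac{T+2S}{S}\le6\sigma.\tag{17}$$
Adding (15), (16) and (17) proves (14).

**Step 4** *The returned pair satisfies (6).*

Insert
$$h_t(x^t)-x^t=\alpha(z^t-x^t)+(1-\alpha)\big(z^t+v_t(x^t)-x^t\big)$$
into (10) and apply $\mathbb E$. By (14) and $\sigma=\beta r$, at least one index $t$ satisfies
$$\alpha\langle f^t,z^t-x^t\rangle\ge r\big((a_{j-1}-\theta)\|f^t\|-b_{j-1}-9\beta\big).$$
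Now $r/\alpha=R/(1+\theta)$ and $b_{j-1}+9\beta=b_j\ge0$. Since $a_{j-1}\le1$, we also have
$$\frac{a_{j-1}-\theta}{1+\theta}\ge a_{j-1}-2\theta=a_j.$$
Hence $\langle f^t,z^t-x^t\rangle\ge R(a_j\|f^t\|-b_j)$. The pair selected by the algorithm satisfies this inequality as well. Together with (11), this completes the induction.

**Step 5** *The output is an $\varepsilon$-solution.*

We have $r_J=4$, $a_J=\frac12$ and $b_J=\varepsilon/4$. Since $\operatorname{diam}K\le1$, (6) gives
$$\|f\|\ge\langle f,x^0-x\rangle\ge2\|f\|-\varepsilon.$$
Thus $\|f\|\le\varepsilon$.

**Step 6** *We count the evaluations.*

Put $\Gamma=200\ell p=O(J^4q^4\varepsilon^{-2})$. Both $\ln q$ and $J\ln(1100\ln\Lambda)$ are $O(\sqrt{\ln\Lambda\ln\ln\Lambda})$, and $\varepsilon\ge1/\Lambda$. So, if $\Lambda_0$ is large enough,
$$p\le\Gamma\le\Lambda^3,\qquad\sigma_j\ge\Lambda^{-3},\qquad(1100\ln\Lambda)^J\le\Lambda.$$
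Whenever $n_j\le\Lambda^4$, these bounds give $\ln(9/\eta_j^2)\le22\ln\Lambda$. Then (5) gives
$$n_{j-1}\le1056\,n_j\ln\Lambda+\Gamma.$$
By downward induction, $n_j\le\Gamma(1100\ln\Lambda)^{J-j}\le\Lambda^4$ for every $j$. In particular,
$$n_j\le n^*:=\Gamma(1100\ln\Lambda)^J\le\varepsilon^{-2}\exp\big(O(\sqrt{\ln\Lambda\ln\ln\Lambda})\big).$$
It follows that $\ln T_j\le50n^*\ln\Lambda$. The total number of evaluations is at most
$$T_1\cdots T_J\big((9/r_0)^{n_0}+1\big)\le\exp\big((50J+3)\,n^*\ln\Lambda\big).$$
Undoing the rescaling gives the stated bound. □

**Remark 2** (i) Assumption $(A_2)$ enters only through $\|G\|\le M$ and (3). Both survive pointwise limits. So Theorem 1 also holds when $G$ satisfies $(A_3)$ and is a pointwise limit of sums satisfying $(A_2)$.

(ii) If $G$ is Hölder continuous with a known constant and exponent, then $\Lambda$ is polynomial in $1/\varepsilon$. The bound is again $\exp(\varepsilon^{-2+o(1)})$.

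Let $\mathcal P(D,L,M)$ be the class of relaxed SVIPs, in arbitrary Hilbert spaces and with arbitrary $m$, for which the $F_i$ are pseudomonotone, $\operatorname{diam}K\le D$, the mapping (2) is $L$-Lipschitz, and
$$\sup_C\|F_0\|+\sum_{i=1}^m\sup_{Q_i}\|F_i\|+\kappa\sup_{w\in K}\|\mathbf A^*\mathbf Aw\|\le M.$$
Each block $w\mapsto(0,\dots,F_i(y_i),\dots,0)$ is pseudomonotone on $K$, as is the block of $F_0$, and $\kappa\mathbf A^*\mathbf A$ is monotone. Theorem 1 therefore has the following consequence.

**Corollary 1** *Fix $D,L,M>0$. For every problem in $\mathcal P(D,L,M)$, whether or not $\Omega$ is empty, Algorithm 1 finds an $\varepsilon$-solution with at most $\exp(\varepsilon^{-2+o(1)})$ evaluations of each $F_i$ as $\varepsilon\to0$. The bound is uniform over the class.*

For the anchored problem, Lemma 3 also gives convergence in norm to the solution set.

**Corollary 2** *Assume $(A_1)$ and $(A_2)$, and let $G$ be Lipschitz continuous. Fix $\lambda>0$ and $x^0\in K$, and put $G_\lambda(x)=G(x)+\lambda(x-x^0)$. Then $\mathrm{Sol}(K,G_\lambda)$ is nonempty and compact. The distance to this set from the output of Algorithm 1, applied to $G_\lambda$, tends to zero as $\varepsilon\to0$.*

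*Proof* Theorem 1 applies to $G_\lambda$ with $M+\lambda D$ in place of $M$. Consider any sequences with $f^n\in G_\lambda(x^n)+N_K(x^n)$ and $f^n\to0$. By continuity, every strong cluster point of $\{x^n\}$ is a solution. So it suffices to prove that $\{x^n\}$ is relatively compact.

If it is not, then after passing to a subsequence its terms are pairwise at least $\Delta>0$ apart. Fix $\sigma>0$ and take $T$ terms with $\|f^n\|\le\sigma$. Apply Lemma 3 with all $l^t=0$, and put $Z=\sum_{s,t}k_{st}$. By the symmetry of $k_{st}$,
$$-\sigma DZ\le\sum_{s,t}k_{st}\langle f^t,x^s-x^t\rangle\le2M\sigma Z-\frac{\lambda\Delta^2}{2}(Z-T).$$
Since $Z\ge T^2e^{-D^2/(2\sigma^2)}$, letting $T\to\infty$ gives $\lambda\Delta^2/2\le(2M+D)\sigma$. This is false for small $\sigma$. □

## 4 A Worst-Case Example

We now show that the exponent in Corollary 1 cannot be lowered.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $D,L,M>0$ and $0<\varepsilon\le c\min\{M,LD\}$. For every randomized method that makes at most $\exp(cM^2/\varepsilon^2)$ evaluations of (2), there is a finite-dimensional problem in $\mathcal P(D,L,M)$, with $m\le M^2/\varepsilon^2$, on which the method returns an $\varepsilon$-solution with probability less than $1/2$.*

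We need a version of Rubinstein's Euclidean fixed point lower bound [22] with coordinatewise estimates, so we include a proof. It combines a fan of the kind used in [18] with the standard random chain argument (see, e.g., [5]).

**Lemma 6** *Let $\zeta=1/50$. There is an absolute constant $c_1$ such that, for all large $d$ and $N=\lfloor e^{\zeta^2d/32}\rfloor$, there is a random mapping $g:\mathbb R^d\to\mathbb R^d$ with the following properties.*

(i) *Every realization satisfies $|g_j(x)|\le2/\sqrt d$ and $|g_j(x)-g_j(x')|\le c_1\|x-x'\|/\sqrt d$ for all $j,x,x'$.*

(ii) *A method that makes at most $N/4$ evaluations of $g$, and whose evaluation points and output have norm at most $2$, outputs a point with $\|x-g(x)\|\le\zeta$ with probability less than $1/2$.*

*Proof* **Step 1** *A mapping of the fan.*

Let $\Sigma$ be the set of $a\in[0,1]^N$ whose support is contained in two consecutive indices. For $t\in[1,N]$, define $\psi(t)\in\Sigma$ by
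$$\psi(t)_i=\min\{1,(2-2|t-i|)_+\}.$$
Put $\psi(t)=e_1$ for $t<1$ and $\psi(t)=e_N$ for $t>N$. Every nonzero $a\in\Sigma$ has a unique representation $a=s\psi(t)$ with $s=\|a\|_\infty$ and $t\in[1,N]$.

With $\chi(t)=\min\{1,(t-2)_+\}$, define $\varphi:\Sigma\to\Sigma$ by
$$\varphi(s\psi(t))=\begin{cases}e_1,&0\le6s\le1,\\ \big(1-\chi(t)(6s-1)\big)e_1,&1\le6s\le2,\\ \big(1-\chi(t)(3-6s)\big)\psi(t-2),&2\le6s\le3,\\ \psi\big(t-2+4(6s-3)\big),&3\le6s\le4,\\ \psi(t+2),&4\le6s\le6.\end{cases}$$
The formulas agree at the breakpoints. At $6s=2$ this holds because $\chi(t)<1$ implies $\psi(t-2)=e_1$.

The right-hand side is bounded, Lipschitz in $(s,t)$, and constant for $s\le1/6$. On $[i,i+1]$ we have $t=i+\frac12\big(1+\psi(t)_{i+1}-\psi(t)_i\big)$. From this one obtains $|t-t'|\le2\|\psi(t)-\psi(t')\|_\infty$ whenever the last norm is below $1$. Hence $\varphi$ is Lipschitz for $\|\cdot\|_\infty$ with an absolute constant.

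We claim that
$$\|\varphi(a)-a\|_\infty\ge\tfrac16\qquad\text{if }a_i=0\text{ for all }i\ge N-2.\tag{18}$$
This is clear if $s\le2/3$ and $\|\varphi(a)\|_\infty=1$. In the remaining cases, either $s>2/3$ and $t\le N-3$, or $1\le6s\le3$ and $t>2$. In both, an integer $i$ nearest to $t$ satisfies $a_i=s\ge1/6$ and $\varphi(a)_i=0$. This proves (18).

**Step 2** *The random mapping.*

For $y\in\mathbb R^N$, define
$$\Pi(y)_i=\min\Big\{1,\Big(y_i-\max\big\{\zeta,\max_{|i'-i|\ge2}y_{i'}\big\}\Big)_+\Big\}.$$
Two coordinates at distance at least $2$ cannot both be positive, so $\Pi(y)\in\Sigma$. The mapping $\Pi$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and $\|\Pi(a)-a\|_\infty\le\zeta$ on $\Sigma$.

Let $u_1,\dots,u_N$ be independent and uniformly distributed in $\{\pm1/\sqrt d\}^d$. Put
$$y(x)=(\langle x,u_i\rangle)_{i=1}^N,\qquad g(x)=\sum_{i=1}^N\varphi\big(\Pi(y(x))\big)_i\,u_i.$$
At most two coefficients are nonzero, and they lie in $[0,1]$. Also $\|y(x)-y(x')\|_\infty\le\|x-x'\|$. These facts give (i).

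Suppose that $|\langle u_i,u_{i'}\rangle|\le\zeta$ for all $i\ne i'$, and that $\|x-g(x)\|\le\zeta$. For $a=\Pi(y(x))$, we get $\|y(x)-\varphi(a)\|_\infty\le3\zeta$. Hence $\|a-\varphi(a)\|_\infty\le7\zeta<1/6$. By (18),
$$\langle x,u_i\rangle>\zeta\qquad\text{for some }i\ge N-2.\tag{19}$$

**Step 3** *Proof of (ii).*

Let $g^{(i)}$ be defined like $g$, but with the coordinates of $y(x)$ beyond the $i$th replaced by $0$. This mapping depends only on $u_1,\dots,u_{i+2}$. It agrees with $g$ at $x$ if $\langle x,u_{i'}\rangle\le\zeta$ for all $i'>i$.

Fix the seed of a method that makes $T\le N/4$ evaluations. Answer its $t$th evaluation, at $x^t$, with $g^{(2t-2)}(x^t)$, and call its output $x^{T+1}$. Then $x^t$ depends only on $u_1,\dots,u_{2t-2}$. By Hoeffding's inequality and a union bound, with probability at least $1-2N^2e^{-\zeta^2d/8}$ we have both
$$\langle x^t,u_i\rangle\le\zeta\quad(t\le T+1,\ i>2t-2),\qquad|\langle u_i,u_{i'}\rangle|\le\zeta\quad(i\ne i').$$
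On this event the modified run coincides with the true run. Its output violates (19), because $2T<N-2$. The probability of the event tends to $1$ as $d\to\infty$, which proves (ii). □

*Proof of Theorem 2* Take $g$ from Lemma 6. Let $m=d$, $\kappa=1$, $\mathcal H_0=\mathbb R^d$ and $\mathcal H_j=\mathbb R\times\mathbb R^d$. With $\mathbf 1=(1,\dots,1)$, define
$$C=\Big[-\frac2{\sqrt d},\frac2{\sqrt d}\Big]^d,\qquad F_0(x)=x-\frac3{\sqrt d}\mathbf 1,\qquad A_jx=\Big(x_j,\frac x{\sqrt d}\Big),$$
$$Q_j=\Big\{(\xi,v):|\xi|\le\frac7{\sqrt d},\ \|v\|\le\frac2{\sqrt d}\Big\},\qquad F_j(\xi,v)=\Big(\frac3{\sqrt d}-g_j(\sqrt d\,v)\Big)(1,0).$$
The mapping $F_0$ is monotone. Each $F_j$ with $j\ge1$ is a positive function times a fixed vector, so it is pseudomonotone. It is also $c_1$-Lipschitz.

We have $\operatorname{diam}K\le16$, $\ \|w\|\le8$ on $K$, and $\|\mathbf A\|^2\le3$. Hence $G$ is $(4+c_1)$-Lipschitz. The supremum norms of its summands add up to at most $5+5\sqrt d+24\le34\sqrt d$. Thus the problem belongs to $\mathcal P(16,\,4+c_1,\,34\sqrt d)$.

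Put $\varepsilon_0=\zeta/(3+c_1)$, and let $w=(x,(\xi_j,v_j)_j)$ be an $\varepsilon_0$-solution. Write $\hat g_j=g_j(\sqrt d\,v_j)$ and $\omega=\frac3{\sqrt d}\mathbf 1-\hat g$. The components of $G(w)$ corresponding to $v$, $\xi$ and $x$ are, respectively,
$$\Big(v_j-\frac x{\sqrt d}\Big)_j,\qquad\xi-(x-\omega),\qquad F_0(x)+x-\xi+\frac1{\sqrt d}\sum_j\Big(\frac x{\sqrt d}-v_j\Big).$$

For points $y,y'$ of a closed convex set $P$, we have
$$\|y-y'\|\le\operatorname{dist}\big(0,y-y'+N_P(y)\big).\tag{20}$$
Since $\|x\|\le2$ and $|x_j-\omega_j|\le7/\sqrt d$, we may apply (20) to the first two components. This gives
$$\sum_j\Big\|v_j-\frac x{\sqrt d}\Big\|^2\le\varepsilon_0^2,\qquad\|\xi-x+\omega\|\le\varepsilon_0.$$
The first estimate and Lemma 6(i) imply $\|\hat g-g(x)\|\le c_1\varepsilon_0$. Hence the third component differs from $x-g(x)$ by at most $(2+c_1)\varepsilon_0$. Since $g(x)\in C$, another application of (20) yields
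$$\|x-g(x)\|\le(3+c_1)\varepsilon_0=\zeta.$$

One evaluation of $G$ can be simulated by $d$ evaluations of $g$ at points of norm at most $2$. By Lemma 6(ii), a method making at most $N/(4d)$ evaluations of $G$ therefore finds an $\varepsilon_0$-solution with probability less than $1/2$ for some realization of $g$.

Finally, replace $K$ by $\frac D{16}K$ and $G$ by $\frac{\varepsilon}{\varepsilon_0}G(\frac{16}D\,\cdot)$. The result is again a relaxed SVIP, and $\varepsilon_0$-solutions correspond to $\varepsilon$-solutions. Choose
$$d=\Big\lfloor\Big(\frac{\varepsilon_0M}{34\varepsilon}\Big)^2\Big\rfloor.$$
If $c$ is small enough, then $d$ is large, the rescaled problem belongs to $\mathcal P(D,L,M)$, and $N/(4d)\ge\exp(cM^2/\varepsilon^2)$. □

## 5 Conclusion

Let $\mathcal N(\varepsilon)$ be the least number of evaluations that guarantees an $\varepsilon$-solution for every relaxed SVIP in $\mathcal P(D,L,M)$, with $D,L,M>0$ fixed. Theorems 1 and 2 show that $\mathcal N(\varepsilon)$ is finite, although neither the dimension nor the number of outputs is bounded, and that
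$$\lim_{\varepsilon\to0}\frac{\ln\ln\mathcal N(\varepsilon)}{\ln(1/\varepsilon)}=2.$$
The same holds for the larger class of $L$-Lipschitz variational inequalities satisfying $(A_1)$ and $(A_2)$. We have not determined whether the factor $\exp(c_0\sqrt{\ln\Lambda\ln\ln\Lambda})$ in Theorem 1 can be replaced by a power of $\ln\Lambda$, or whether the auxiliary computations admit a comparable bound.
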